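# On convergence rates of learning mixed Nash equilibria from comparisons of consecutive noisy payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite games in which each player receives one bit per iteration: whether its latest noisy utility measurement is at least as large as the previous one. Without noise, these bits cannot in general determine a mixed Nash equilibrium. We show that noise of unknown law removes this obstacle. Suppose that each player's noise is i.i.d. and atomless, and that its support contains an interval longer than the range of the player's utility. We give a single uncoupled algorithm, with a common iteration counter and growing memory, whose mixed actions then converge almost surely to the set of Nash equilibria in every finite game. If the noise density is bounded below on that interval, the equilibrium gap at iteration $t$ is $O((\ln\ln t)^2/\ln t)$. Conversely, on a class of $2\times2$ constant-sum games satisfying these assumptions, no algorithm has a worst-case gap below $\exp(-C(\ln\ln t)^2)$. Hence no polynomial rate is possible. Learning becomes impossible in general if the required interval is shortened by any constant factor, or if the overlapping comparisons are replaced by complete rankings of disjoint batches of any fixed size.

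*Keywords:* Game theory; Learning in games; Ordinal feedback

## 1. Introduction

In payoff-based learning, each player sees only its own actions and the utilities that follow them. To find a pure Nash equilibrium, it often suffices to know which of two utilities is larger. Such comparisons drive the experimentation dynamics of Marden et al. (2009) and the trial and error learning of Young (2009). In Zhu and Martínez (2013) and Hu et al. (2016), a player that is not exploring repeats the better of its last two actions. Hu et al. allow i.i.d. measurement noise and study the rate of convergence to stochastically stable states, which they relate to Nash equilibria in weakly acyclic games. The entire feedback used by their algorithm is one bit per iteration, the outcome of comparing two consecutive noisy measurements. This raises the question of what that bit allows players to learn in general games, and how fast.

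General games require mixed equilibria, which depend on ratios of utility differences. Algorithms that reach them, such as those of Foster and Young (2006), Germano and Lugosi (2007) and Babichenko (2012), use numerical utilities. Several papers consider coarser feedback. Lotidis et al. (2022) study payoffs quantized on a numerical scale, and Barakat (2026) studies pairwise preferences in continuous games. Closest to our question, Liu et al. (2026) reach approximate coarse correlated equilibria of finite games from rankings. They assume the Plackett–Luce model, so a known logistic function converts comparison frequencies into utility differences. When the noise law is unknown, no such conversion is available.

*Contribution*: We show that the bit used by Hu et al. suffices to learn Nash equilibria in every finite game. The noise law may be unknown, provided that it is atomless and its support contains an interval longer than the utility range. Under a lower bound on the noise density, we prove the rate $O((\ln\ln t)^2/\ln t)$ (Theorem 1). We then prove a worst-case lower bound $\exp(-C(\ln\ln t)^2)$ for all algorithms (Theorem 2). It holds even for a centralized learner, and a comparison window of length $m$ weakens it only by the factor $1/m$. We also show that the constant in the condition on the support is sharp (Proposition 1) and that the overlap between successive comparisons is essential (Corollary 1). The two rate bounds do not coincide, and Section 4.3 relates the gap to an open problem on the reconstruction of words.

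The positive result exploits the dependence between successive bits, which share a measurement. The Markov chain of Hu et al. does not record this dependence, and we use none of their results. Several other ideas are borrowed.

- Using noise to obtain a numerical scale goes back to Thurstone (1927).
- The probabilities of ascending runs are iterated integrals. These determine a path (Chen, 1958; Hambly and Lyons, 2010), and Chang et al. (2017) invert them for monotone paths.
- Lemma 3 is a quantitative form of a uniqueness argument for unknown monotone transformations; see Levine (1970) and Ridder (1990).
- Our search step is a variant of regret testing, with moods as in Young (2009).
- The lower bound starts from pairs of words constructed by Dudík and Schulman (2003).

## 2. Problem formulation and learning algorithm

### 2.1 Game formulation

**Players.** The player set is $\mathcal V=\{1,\dots,N\}$. Player $i$ has a finite action set $\mathcal A_i$, and $\mathcal S=\prod_i\mathcal A_i$. At iteration $t=0,1,\dots$, player $i$ forms a mixed action $x_i(t)$ and draws its action from it, independently of the other players. The resulting profile is $s(t)$.

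**Utility.** Player $i$ has utility function $u_i:\mathcal S\to\mathbb R$, extended multilinearly to mixed profiles. Its measurement at iteration $t$ is $\tilde u_i(t)=u_i(s(t))+w_i(t)$, where $w_i(t)$ is noise.

**Informational constraint.** The measurements themselves are never revealed. After iteration $t\ge1$, player $i$ receives only

$$b_i(t)=\mathbf 1\{\tilde u_i(t)\ge\tilde u_i(t-1)\}.$$

It knows $\mathcal A_i$ and $t$, may randomize privately, and may remember its own actions and bits. It knows nothing about $N$, the other players' actions, the utility functions or the noise laws.

### 2.2 Problem statement

Let $R_i=\max u_i-\min u_i$. Put $\bar u_i=(u_i-\min u_i)/R_i$, or $\bar u_i=0$ if $R_i=0$. Define

$$\mathrm{reg}_i(u,x)=\max_{a\in\mathcal A_i}u_i(a,x_{-i})-u_i(x),\qquad D(x)=\max_{i\in\mathcal V}\mathrm{reg}_i(\bar u,x).$$

The *equilibrium gap* $D$ is continuous and vanishes exactly at the Nash equilibria. We ask whether the players can achieve $D(x(t))\to0$, and at what rate.

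### 2.3 Learning algorithm

The comparison learning (CL) algorithm runs in stages $n=2,3,\dots$. Stage $n$ uses the parameters

$$d=n\lceil\ln n\rceil,\qquad \tau=n^{-n},\qquad M=(6n)^{5d}.$$

Throughout a stage, player $i$ holds a fixed baseline mixed action $\bar x_i$, which is uniform in the first stage.

For a continuous distribution function $F$ and independent $W_1,\dots,W_\ell$ with law $F$, define the *run probability*

$$\rho_F(v_1,\dots,v_\ell)=\Pr\{v_1+W_1\le\dots\le v_\ell+W_\ell\}.$$

A *probe* is a profile $\sigma\in\mathcal S$ of which player $i$ knows only its own component $\sigma^i$. The following subroutine estimates run probabilities at probes while keeping every exploration rate at most $1/n$. All play takes place inside it.

**Measure$(\sigma_1,\dots,\sigma_\ell)$**, where $2\le\ell\le n$. For each $r=0,\dots,d$, set $\lambda_r=r/(nd)$ and perform $M$ trials of $\ell$ iterations each. At the $k$-th iteration of a trial, player $i$ plays $\sigma_k^i$ with probability $\lambda_r$ and otherwise samples from $\bar x_i$. This mixture is its $x_i(t)$. Let $f_r$ be the fraction of the $M$ trials in which the last $\ell-1$ bits of player $i$ all equal one. Player $i$ interpolates the points $(\lambda_r,f_r)$ by a polynomial of degree at most $d$. Its output $\hat\rho_i(\sigma_1,\dots,\sigma_\ell)$ is the value of this polynomial at $1$.

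**Algorithm 1 (stage $n$ of the CL algorithm, for player $i$).**

1. Draw $n$ independent uniform actions. The players' draws form probes $\sigma_1,\dots,\sigma_n$. Call Measure on every sequence of these probes of length $2,\dots,n$, with repetitions allowed.

2. Choose a continuous distribution function $G$ and a vector $v\in[0,1]^n$, with minimum $0$ and maximum $1$, such that:
   - $|\rho_G(v_{j_1},\dots,v_{j_\ell})-\hat\rho_i(\sigma_{j_1},\dots,\sigma_{j_\ell})|\le\tau$ for every sequence in Step 1;
   - $v_j=v_k$ whenever $|\hat\rho_i(\sigma_j,\sigma_k)-\frac12|\le\tau$.

   If there is no such pair, set $v=0$.

3. Define the procedure Value$(\sigma)$ as follows. Call Measure$(\sigma_j,\sigma)$ for all $j=1,\dots,n$. Return $v_j$ for the least $j$ with $|\hat\rho_i(\sigma_j,\sigma)-\frac12|\le\tau$, or $0$ if there is none.

4. Let $\mathcal Y_i$ be the set of mixed actions whose probabilities are positive multiples of $n^{-2}$. If $|\mathcal A_i|>n^2$, let it consist of the uniform mixed action. Draw a threshold $\kappa_i$ uniformly from $[1/n,2/n]$, and become *searching*.

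5. Perform $2^n$ rounds of the following.
   - If searching, draw a candidate $y_i$ uniformly from $\mathcal Y_i$. If *settled*, keep $y_i$.
   - Draw $8^n$ independent actions from $y_i$. The players' draws form $8^n$ probes. Call Value on each and compute
   $$U_i(a)=\frac1{8^ny_i(a)}\sum_{\sigma:\,\sigma^i=a}\mathrm{Value}(\sigma).$$
   - The player *fails* if $\max_aU_i(a)-\sum_ay_i(a)U_i(a)>\kappa_i$, and then it becomes searching. Otherwise a settled player stays settled, and a searching player becomes settled with probability $1/2$.

6. Set $\bar x_i\leftarrow y_i$.

The order and length of the calls depend only on $n$, so the players remain synchronized. The data in Step 2 take finitely many values, so that choice can be fixed by a finite table for each stage.

## 3. Analysis

### 3.1 Notations and assumptions

We write $|I|$ for the length of an interval $I$. For utilities $u,u'$ with values in $[0,1]$, multilinearity gives

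$$|\mathrm{reg}_i(u,x)-\mathrm{reg}_i(u',x')|\le2\|u_i-u_i'\|_\infty+2\sum_{k}\|x_k-x_k'\|_1.\tag{1}$$

**Assumption 1.** The vectors $(w_i(t))_{i\in\mathcal V}$, $t\ge0$, are i.i.d. and independent of the players' randomization. The distribution function $F_i$ of $w_i(t)$ is continuous.

**Assumption 2.** Each $F_i$ is strictly increasing on some compact interval $I_i$ with $|I_i|>R_i$.

**Assumption 3.** There is $c>0$ such that $F_i(y')-F_i(y)\ge c(y'-y)$ for all $i$ and all $y<y'$ in $I_i$.

No moment or symmetry condition is imposed, and the noise may be correlated across players. Gaussian, logistic, Laplace and Cauchy noise of any positive scale satisfy all three assumptions in every game. The players do not know $c$ or $I_i$.

**A class of $2\times2$ games.** For $\theta\in(0,1)$, let $\Gamma_\theta$ be the constant-sum game

$$u_1=\begin{pmatrix}1&0\\0&\theta\end{pmatrix},\qquad u_2=1-u_1.$$

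An *instance* in the class $\mathcal C$ consists of a game $\Gamma_\theta$ with $\theta\in[3/7,1/2]$ and a density that lies between $1/7$ and $3$ on $[0,2]$ and vanishes elsewhere. All the variables $w_1(t)$ and $-w_2(t)$ are independent with this density. Every such instance satisfies Assumptions 1–3, with $R_i=1$, $|I_i|=2$ and $c=1/7$.

**Window algorithms.** An *$m$-window algorithm* is a centralized, possibly randomized, procedure that chooses the actions of both players. For each player, it observes all comparisons between measurements at most $m$ iterations apart. Before iteration $t$, it outputs a mixed profile $x(t)$, which it need not play. Every algorithm allowed by Section 2.1 is a $1$-window algorithm.

### 3.2 Main analytical results

**Theorem 1.** *Suppose that all players of a finite game use the CL algorithm, and that Assumptions 1 and 2 hold.*

*(P1) With probability one, $D(x(t))\to0$. Hence the distance from $x(t)$ to the set of Nash equilibria tends to zero.*

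*(P2) If Assumption 3 also holds, there is a constant $C$ with the following property. For each $\varepsilon>0$ there is $t_{\min}$ such that, with probability at least $1-\varepsilon$,*

$$D(x(t))\le C\,\frac{(\ln\ln t)^2}{\ln t}\qquad\text{for all }t\ge t_{\min}.$$

*The same $C$ and $t_{\min}$ can be used for all instances in $\mathcal C$.*

**Theorem 2.** *There is an absolute constant $C'$ such that, for every $m\ge1$, every $t\ge16$ and every $m$-window algorithm, some instance in $\mathcal C$ satisfies*

$$\Pr\Big\{D(x(t))\ge\frac1m\exp\big(-C'(\ln\ln t)^2\big)\Big\}\ge\frac13.$$

The instance in Theorem 2 may depend on $m$ and $t$. Both theorems are proved in Section 5.

## 4. Discussion

### 4.1 Necessity of wide noise

The bound $R_i$ in Assumption 2 cannot be replaced by any smaller multiple of $R_i$.

**Proposition 1.** *For every $W\in(0,1)$, there are two games $\Gamma_\theta,\Gamma_{\theta'}$, each with noise uniform on intervals of length at least $W$, such that no algorithm achieves $D(x(t))\to0$ in probability in both. This holds even if the algorithm sees the comparisons between all pairs of each player's measurements. It also holds without noise.*

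### 4.2 Necessity of overlapping comparisons

In our model, each measurement takes part in two comparisons. A common alternative is to use fresh measurements for each comparison or ranking. With an unknown noise law, that feedback is insufficient.

**Corollary 1.** *Fix $k\ge2$ and divide time into consecutive batches of $k$ iterations. Suppose that an algorithm sees all comparisons of each player's measurements within a batch, and no others. There are two instances in $\mathcal C$ such that no such algorithm achieves $D(x(t))\to0$ in probability in both.*

Proposition 1 and Corollary 1 are proved in Section 5.6.

### 4.3 Explicit convergence rate

Let $T(\delta)$ be the least number of iterations after which some algorithm satisfying Section 2.1 keeps the gap below $\delta$, with probability at least $3/4$, on every instance in $\mathcal C$. Theorems 1 and 2 give constants $c_1,c_2>0$ such that, for small $\delta$,

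$$\exp\exp\big(c_1\sqrt{\ln(1/\delta)}\big)\le T(\delta)\le\exp\big(c_2\,\delta^{-1}\ln^2(1/\delta)\big).$$

Theorem 2 also shows that a worst-case rate $t^{-\alpha}$ requires a window of length at least $t^{\alpha-o(1)}$, whatever the exploration rates.

The remaining gap is connected with a combinatorial problem. Call two binary words *$n$-equivalent* if every word of length at most $n$ occurs equally often in both as a subsequence, not necessarily contiguous. Let $L(n)$ be the least length of two distinct $n$-equivalent words. Our proof of Theorem 2 gives the lower bound

$$\frac1{2400\,m\,L(\lceil\log_2t\rceil)^2}.\tag{2}$$

Thus an algorithm whose worst-case gap decays faster than every power of $1/\ln t$ would prove that $L(n)$ grows faster than every polynomial. Whether it does is open; see Krasikov and Roditty (1997) for a quadratic lower bound and Angal et al. (2026) for a recent account.

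### 4.4 Memory and communication

The players exchange no messages. The device producing $b_i(t)$ stores only one past measurement. However, the probes and counters of the CL algorithm need growing memory, unlike the algorithm of Hu et al., and we do not bound the computation in Step 2. The purpose of the algorithm is to establish what the feedback permits. Theorem 2 places no restriction on memory or computation.

## 5. Proofs

### 5.1 Accuracy of the measurements

**Lemma 1.** *Let Assumption 1 hold and let $\lceil\ln n\rceil\ge N$. Conditionally on everything preceding a call of Measure, including its probes,*

$$\big|\hat\rho_i(\sigma_1,\dots,\sigma_\ell)-\rho_{F_i}(u_i(\sigma_1),\dots,u_i(\sigma_\ell))\big|\le\tau\tag{3}$$

*holds except with probability at most $2(d+1)e^{-n^n}$.*

*Proof.* In a trial with exploration rate $\lambda$, the last $\ell-1$ bits of player $i$ all equal one with probability

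$$p(\lambda)=\sum_{s_1,\dots,s_\ell\in\mathcal S}\rho_{F_i}(u_i(s_1),\dots,u_i(s_\ell))\prod_{k=1}^{\ell}\prod_{j\in\mathcal V}\Big[(1-\lambda)\bar x_j(s_k^j)+\lambda\mathbf 1\{s_k^j=\sigma_k^j\}\Big].$$

This is a polynomial of degree at most $N\ell\le d$, and $p(1)$ is the run probability in (3).

These bits involve only measurements within the trial, so different trials are independent. By Hoeffding's inequality, $|f_r-p(\lambda_r)|\le(6n)^{-2d}$ for all $r$, except with probability at most $2(d+1)\exp(-2(6n)^d)\le2(d+1)e^{-n^n}$.

The absolute values of the Lagrange weights at $1$ have sum

$$\sum_{r=0}^d\prod_{r'\ne r}\frac{1-\lambda_{r'}}{|\lambda_r-\lambda_{r'}|}\le\sum_{r=0}^d\frac{(nd)^d}{r!\,(d-r)!}=\frac{(2nd)^d}{d!}\le(6n)^d.$$

The error in (3) is therefore at most $(6n)^{-d}\le\tau$. ∎

### 5.2 From run probabilities to utilities

In this subsection, $F$ and $G$ are continuous distribution functions. Call a pair of real numbers $(a,a')$ *$\eta$-matched* if, for every $y$ with $0<F(y)<1$, there is $z$ such that

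$$|F(y)-G(z)|\le\eta,\qquad|F(y+a)-G(z+a')|\le\eta.\tag{4}$$

**Lemma 2.** *Suppose that*

$$|\rho_F(ae_1,\dots,ae_\ell)-\rho_G(a'e_1,\dots,a'e_\ell)|\le2n^{-n}$$

*for all $2\le\ell\le n$ and $e\in\{0,1\}^\ell$. Then $(a,a')$ is $(48/n)$-matched.*

*Proof.* Put $\Phi_F(y)=\frac12(F(y)+F(y+a))$. Let $W$ have law $F$, and set $V_F=\Phi_F(W)$. If $Y$ has law $\Phi_F$, then $\Phi_F(Y)$ is uniform on $[0,1]$. The law of $W$ is at most twice the law of $Y$, so $V_F$ has a density bounded by $2$. In particular, $V_F$ has no atoms, and its distribution function $\gamma_F$ satisfies $\gamma_F(\Phi_F(y))=F(y)$. Define $\Phi_G,V_G,\gamma_G$ in the same way from $G$ and $a'$.

Let $Y_1,\dots,Y_\ell$ be independent copies of $Y$, independent of $W$. Ties have probability zero, and run probabilities are invariant under a common shift. Hence

$$\mathbb EV_F^\ell=\ell!\,\Pr\{Y_1\le\dots\le Y_\ell\le W\}=\ell!\,2^{-\ell}\sum_{e\in\{0,1\}^\ell}\rho_F(ae_1,\dots,ae_\ell,a).$$

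It follows that $|\mathbb EV_F^\ell-\mathbb EV_G^\ell|\le2\,\ell!\,n^{-n}$ for $1\le\ell<n$. By Taylor's formula, the characteristic functions of $V_F$ and $V_G$ satisfy

$$|\varphi_F(\omega)-\varphi_G(\omega)|\le2n^{-n}\sum_{\ell=1}^{n-1}|\omega|^\ell+\frac{2|\omega|^n}{n!}.$$

We use Esseen's smoothing inequality (Feller, 1971, Section XVI.3). If one of the two laws has a density bounded by $B$, then for every $\Omega>0$,

$$\|\gamma_F-\gamma_G\|_\infty\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\varphi_F(\omega)-\varphi_G(\omega)|}{|\omega|}\,d\omega+\frac{24B}{\pi\Omega}.$$

Take $B=2$ and $\Omega=n/3$. Then $\sum_{\ell=1}^{n-1}\Omega^\ell\le n^{n-1}/2$ and $\Omega^n/n!\le1$, so

$$\|\gamma_F-\gamma_G\|_\infty\le\frac2\pi\Big(\frac1n+\frac2n\Big)+\frac{144}{\pi n}<\frac{48}n.$$

Given $y$ with $0<F(y)<1$, we have $0<\Phi_F(y)<1$. Choose $z$ with $\Phi_G(z)=\Phi_F(y)$. Then $|F(y)-G(z)|\le48/n$, and $F(y+a)-G(z+a')=G(z)-F(y)$. ∎

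The next lemma requires regularity only of $F$, which will be the true law. This is why Step 2 needs no information about the noise.

**Lemma 3.** *Let $\delta>0$, and let $F$ be strictly increasing on a compact interval $I$ with $|I|>1+4\delta$. Suppose that $F(y+\delta)-F(y)>\eta$ whenever $[y,y+\delta]\subseteq I$. If $\theta,\theta'\in[0,1]$ and both $(\theta,\theta')$ and $(1-\theta,1-\theta')$ are $\eta$-matched, then $|\theta-\theta'|\le2\delta$.*

*Proof.* Translate $F$ so that the interior $I^\circ$ contains $[-2\delta,1+2\delta]$. On $I^\circ$ we have $0<F<1$. Thus $H(y)=\inf\{z:G(z)\ge F(y)\}$ is finite and nondecreasing there, and $G(H(y))=F(y)$.

Let $(a,a')$ be $\eta$-matched with $a\ge0$, and suppose that $[y-\delta,y+a+\delta]\subset I^\circ$. For $z$ as in (4), we have $F(y-\delta)<G(z)<F(y+\delta)$. Therefore $H(y-\delta)<z<H(y+\delta)$. In the same way, $H(y+a-\delta)<z+a'<H(y+a+\delta)$. Subtracting gives

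$$H(y+a-\delta)-H(y+\delta)\le a'\le H(y+a+\delta)-H(y-\delta).\tag{5}$$

Put $\alpha=\theta-2\delta$. We show that $\theta'\ge\alpha$, and we may assume $\alpha>0$. Apply the left inequality in (5) to $(\theta,\theta')$ at $y-\delta$, and the right inequality to $(1-\theta,1-\theta')$ at $y+\delta$. This yields

$$H(y+\alpha)-H(y)\le\theta'\qquad(0\le y\le1-\alpha),$$

$$H(y+1-\alpha)-H(y)\ge1-\theta'\qquad(0\le y\le\alpha).$$

The integrals of the two left-hand sides over the stated ranges are equal, since both are

$$\int_0^1H-\int_0^\alpha H-\int_0^{1-\alpha}H.$$

Hence $\alpha(1-\theta')\le(1-\alpha)\theta'$, which is $\alpha\le\theta'$. Exchanging the two matched pairs gives $1-\theta'\ge1-\theta-2\delta$. ∎

### 5.3 Proof of Theorem 1

We first fix two quantities that depend on the game and the noise.

If $W,W'$ are i.i.d. with a continuous distribution function $F$, then $W-W'$ is symmetric and atomless, and it gives positive probability to every neighborhood of $0$. Thus

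$$\rho_F(v,v')-\tfrac12\ \text{ has the same sign as }\ v'-v.\tag{6}$$

Since the game is finite, there is $g>0$ such that $|\rho_{F_i}(u_i(s),u_i(s'))-\frac12|\ge g$ whenever $u_i(s)\ne u_i(s')$.

For $R_i>0$, put $\bar F_i(y)=F_i(R_iy)$ and $\bar I_i=I_i/R_i$, so that $|\bar I_i|>1$. For each small $\delta>0$, compactness gives a positive lower bound on the increments of $\bar F_i$ over subintervals of $\bar I_i$ of length $\delta$. We can therefore choose positive numbers $\delta_n\to0$ such that, for large $n$, all these increments at length $\delta_n$ exceed $48/n$. Under Assumption 3, we can take $\delta_n=O(1/n)$.

Now fix a sufficiently large stage $n$. In particular, assume $\lceil\ln n\rceil\ge N$, $2\tau<g$, and $|\bar I_i|>1+4\delta_n$ whenever $R_i>0$.

Let $E_1$ be the event that every profile occurs among $\sigma_1,\dots,\sigma_n$ and that (3) holds for all players and all calls in Step 1. Let $E_2$ be the event that (3) holds for all players and all later calls in the stage. There are at most $2n^n+n16^n$ calls. By Lemma 1,

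$$\Pr\{(E_1\cap E_2)^c\}\le|\mathcal S|e^{-n/|\mathcal S|}+2N(d+1)(2n^n+n16^n)e^{-n^n}=o(n^{-2}).\tag{7}$$

When (3) holds, the test $|\hat\rho_i(\sigma,\sigma')-\frac12|\le\tau$ succeeds exactly when $u_i(\sigma)=u_i(\sigma')$.

On $E_1$, define $\hat u_i(s)=v_j$, where $v$ is the vector chosen by player $i$ and $j$ is the least index with $u_i(\sigma_j)=u_i(s)$. The game $\hat u$ is determined by Steps 1 and 2. On $E_1\cap E_2$, every call of Value$(\sigma)$ returns $\hat u_i(\sigma)$ to player $i$.

**Claim 1. On $E_1$, we have $\|\hat u_i-\bar u_i\|_\infty\le2\delta_n$ whenever $R_i>0$.**

*Proof.* The pair $(\bar F_i,(\bar u_i(\sigma_j))_j)$ meets the requirements of Step 2. Hence the player chooses some pair $(G,v)$ that meets them, and the run probabilities of the two pairs differ by at most $2\tau$.

Probes with equal utility receive equal values $v_j$. If $u_i(\sigma_j)<u_i(\sigma_k)$, then $\rho_G(v_j,v_k)\ge\frac12+g-2\tau>\frac12$, so $v_j<v_k$ by (6). In particular, $v$ equals $0$ at the minimizers of $u_i$ and $1$ at its maximizers.

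Fix $j$ and put $\theta=\bar u_i(\sigma_j)$ and $\theta'=v_j$. Apply Lemma 2 with $F=\bar F_i$ to sequences formed from $\sigma_j$ and a minimizer. Apply it again to sequences formed from $\sigma_j$ and a maximizer. This shows that $(\theta,\theta')$ and $(1-\theta,1-\theta')$ are $(48/n)$-matched. Lemma 3 gives $|\theta-\theta'|\le2\delta_n$. ∎

Condition now on an outcome of Steps 1 and 2 in $E_1$. The *ideal search* is Step 5 with the failure test replaced by $\mathrm{reg}_i(\hat u,y)>\kappa_i$. We couple it to the actual search by using the same thresholds and the same pre-drawn candidate and coin for each player and round. Put $\mathcal Y=\prod_i\mathcal Y_i$. Its size is at most $n^{2\sum_i|\mathcal A_i|}$, which is polynomial in $n$.

**Claim 2. Except with probability $o(n^{-2})$, the ideal search ends at a profile $y$ with $\mathrm{reg}_i(\hat u,y)\le2/n$ for all $i$.**

*Proof.* Fix the thresholds. If nobody is searching after some round, then everybody passed in that round. The profile then has the required property and never changes again.

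Otherwise, let $\mathcal W\ne\emptyset$ be the set of searching players, and put $p_0=2^{-N}/|\mathcal Y|$. There are two cases.

Suppose that some choice of candidates by $\mathcal W$ makes a settled player fail. With probability at least $p_0$, this choice is drawn and no member of $\mathcal W$ settles. The searching set then grows strictly.

Suppose instead that no choice makes a settled player fail. Take a mixed Nash equilibrium of $\hat u$ among the players in $\mathcal W$, with the other candidates held fixed. Each of its components is within $3|\mathcal A_i|/n^2$ of $\mathcal Y_i$ in $\ell^1$. Indeed, one can give mass $n^{-2}$ to every action and distribute the remainder proportionally, with rounding. By (1), the rounded profile gives each member of $\mathcal W$ regret at most $6\sum_i|\mathcal A_i|/n^2\le1/n$. With probability at least $p_0$, this profile is drawn and everybody settles.

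A nonempty set can grow at most $N-1$ times. Hence, from any state, everybody is settled within $N$ rounds with probability at least $p_0^N$. The probability that this never happens is at most $(1-p_0^N)^{\lfloor2^n/N\rfloor}=o(n^{-2})$. ∎

**Claim 3. The probability that $E_2$ holds and the two searches differ is $o(n^{-2})$.**

*Proof.* In a round of the actual search, let $U_i^*(a)$ be $U_i(a)$ with Value replaced by $\hat u_i$. Given the candidates, it is an average of $8^n$ independent variables in $[0,n^2]$ with mean $\hat u_i(a,y_{-i})$. By Hoeffding's inequality, its error exceeds $2^{-n}$ with probability at most $2\exp(-2^{n+1}/n^4)$. The sum of these probabilities over rounds, players and actions is $o(n^{-2})$.

If none of these errors occurs and $E_2$ holds, every test statistic is within $2^{1-n}$ of $\mathrm{reg}_i(\hat u,y)$. The searches can then differ only if some $\kappa_i$ lies within $2^{1-n}$ of a number $\mathrm{reg}_i(\hat u,y)$ with $y\in\mathcal Y$. The thresholds are independent of $\hat u$, so this has probability at most $Nn|\mathcal Y|2^{2-n}=o(n^{-2})$. ∎

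The bounds in Claims 2 and 3 do not depend on the outcome on which we conditioned. Players with $R_i=0$ always have zero regret. Thus (1), (7) and the three claims show that, with probability at least $1-n^{-2}$, stage $n$ ends with

$$D(\bar x)\le4\delta_n+2/n.$$

Throughout stage $n+1$, we have $\|x_i(t)-\bar x_i\|_1\le2/n$. By (1), on the same event,

$$D(x(t))\le4\delta_n+\frac{4N+2}n\qquad\text{for every }t\text{ in stage }n+1.\tag{8}$$

Since $\sum_nn^{-2}<\infty$, inequality (8) almost surely holds for all large $n$. This proves (P1), whose second statement follows from compactness and the continuity of $D$.

Stage $n$ lasts at most $(2n^n+n16^n)(d+1)Mn=\exp(O(n\ln^2n))$ iterations. Hence $\ln t\le C_1n\ln^2n$ for $t$ in stage $n+1$, where $C_1\ge1$ is an absolute constant. Considering separately the cases $n\ge\ln t$ and $n<\ln t$ gives

$$\frac1n\le C_1\frac{(\ln\ln t)^2}{\ln t}\qquad(t\ge16).$$

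Under Assumption 3, substitute this bound and $\delta_n=O(1/n)$ into (8). Choose a large $n_0$ with $\sum_{n\ge n_0}n^{-2}\le\varepsilon$, and let $t_{\min}$ be the start of stage $n_0+1$. This gives the inequality in (P2).

On $\mathcal C$, every nonzero utility difference is at least $3/7$. Two independent noise values lie in a given subinterval of the support of length $3/7$ with probability at least $(3/49)^2$. We may therefore take $g=\frac12(3/49)^2$ and $\delta_n=343/n$ for all instances. All the estimates above are then uniform on $\mathcal C$. ∎

### 5.4 Two instances with the same short order patterns

We use the following theorem of Dudík and Schulman (2003). There is an absolute constant $C_2$ such that, for every $n\ge2$, there are two distinct $n$-equivalent binary words of length at most $\exp(C_2\ln^2n)$. That is,

$$L(n)\le\exp(C_2\ln^2n).\tag{9}$$

The difficulty is that our three measurement laws must be translates of one density. We must change $\theta$ while preserving both this property and the short order patterns.

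Call the utilities $0,\theta,1$ the *low*, *middle* and *high levels*. A measurement of a level is that utility plus an independent noise value. For an interval $B$ and levels $c_1,\dots,c_\ell$, let $p_B(c_1,\dots,c_\ell)$ be the probability that independent measurements of these levels all lie in $B$ and are increasing in the listed order.

**Lemma 4.** *Let $n\ge2$, $m\ge1$ and $L=L(n)$. There are two instances in $\mathcal C$, with parameters $\theta$ and $\theta'$, and for each a partition of $[0,3]$ into $6m+3$ intervals, called zones and numbered from left to right, such that:*

1. *$\theta-\theta'\ge4/(441mL^2)$;*
2. *a measurement of any level lies in any given zone with probability at most $1/(4m)$;*
3. *zones with the same number have equal values of $p_B(c_1,\dots,c_\ell)$ for all sequences of levels with $\ell\le n$.*

*Proof.* Let $X,Y$ be noncommuting variables, and write $[a,b]$ for the formal power series $\exp(aX+bY)$. If $(a,b)$ and $(a',b')$ are proportional, then $[a,b][a',b']=[a+a',b+b']$. Define

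$$P_0=Q_0=[10,10],\qquad P_1=[1,3][6,6][3,1],\qquad Q_1=[3,6][6,3][1,1].$$

To each pair of bits $(\alpha,\beta)$, assign two blocks of equal length:

| $(\alpha,\beta)$ | $\mu$-block | $\nu$-block | length |
|---|---|---|---|
| $(0,0)$ | ten ones | ten ones | $10$ |
| $(1,0)$ | $1,3,3,3$ | $3,3,3,1$ | $4$ |
| $(0,1)$ | $1,2,4,2,1$ | $1,2,4,2,1$ | $5$ |
| $(1,1)$ | $1,6,3$ | $3,6,1$ | $3$ |

Every block has sum $10$, and every $\mu$-block starts with $1$. Take the entry following a $\mu$-block to be $1$. Merging proportional factors shows that each row satisfies

$$\prod_k[\mu_k,\nu_k]=P_\alpha,\qquad\prod_k[\nu_k,\mu_{k+1}]=Q_\beta.\tag{10}$$

For example, the second product in row $(0,1)$ is $[1,2][2,4][4,2][2,1][1,1]=Q_1$.

The block length is

$$10-6\alpha-5\beta+4\alpha\beta.\tag{11}$$

Each product in (10) depends on only one of the bits, whereas (11) depends on their interaction. The construction uses (10) to control the order patterns and (11) to control $\theta$.

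**The densities.** Let $\xi\ne\zeta$ be $n$-equivalent words of length $L$. For the first instance, take the list of bit pairs $(\xi_j,\xi_j)_{j\le L}$, repeated $m$ times. For the second, take $(\xi_j,\zeta_j)_{j\le L}$, repeated $m$ times.

In either case, concatenate the corresponding blocks to obtain $\mu_0,\dots,\mu_{h-1}$ and $\nu_0,\dots,\nu_{h-1}$. Put

$$\mu_h=1,\qquad q=2h+1,\qquad\theta=h/q,\qquad Z=2(20mL+1).$$

Let $(\pi_k)_{k\in\mathbb Z}$ be the $q$-periodic sequence with

$$(\pi_0,\dots,\pi_{q-1})=(\mu_0,\dots,\mu_h,\nu_0,\dots,\nu_{h-1}).$$

Call $[k/q,(k+1)/q)$ *cell $k$*. Define the noise density to be $q\pi_k/Z$ on cell $k$ for $0\le k<2q$, and zero elsewhere. One period of $\pi$ has sum $Z/2$, so this is a probability density on $[0,2]$.

We have $1\le\pi_k\le6$ and $6mL+1\le q\le20mL+1$. The density therefore lies between $3/20>1/7$ and $3$. Also $3/7\le\theta<1/2$, so both instances belong to $\mathcal C$.

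Use primes for the second instance. The words $\xi,\zeta$ are distinct and have equally many ones. By (11),

$$h-h'=4m\sum_j\xi_j(1-\zeta_j)\ge4m.$$

Hence $\theta-\theta'=(h-h')/(qq')\ge4m/(21mL)^2$, which is Property 1.

**The zones.** The three measurement laws give cell $k$ the following masses, and mass zero outside the stated ranges:

- low level: $\pi_k/Z$ for $0\le k<2q$;
- middle level: $\pi_{k-h}/Z=\pi_{k+h+1}/Z$ for $h\le k<2q+h$;
- high level: $\pi_k/Z$ for $q\le k<3q$.

As $k$ runs through $0,\dots,q-1$, the pairs $(\pi_k,\pi_{k+h+1})$ are

$$(\mu_0,\nu_0),\dots,(\mu_{h-1},\nu_{h-1});\quad(1,1);\quad(\nu_0,\mu_1),\dots,(\nu_{h-1},\mu_h).\tag{12}$$

Partition each of the three unit intervals of $[0,3]$ as follows. Divide its first $h$ cells into $m$ zones of $L$ blocks each. Make the next cell a zone. Divide its last $h$ cells into $m$ zones of $L$ blocks each. Every zone has probability at most $10L/Z<1/(4m)$ under every level, which is Property 2.

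The endpoints of the three supports are zone boundaries. Thus each law is either present throughout a zone or absent from it. Which case occurs depends only on the number of the zone.

**The order patterns.** Introduce a noncommuting letter $e_c$ for each level $c$, and put

$$S(B)=1+\sum_{\ell\ge1}\ \sum_{c_1,\dots,c_\ell}p_B(c_1,\dots,c_\ell)\,e_{c_1}\cdots e_{c_\ell}.$$

If $B$ is divided into a left part $B'$ and a right part $B''$, then $S(B)=S(B')S(B'')$. This follows by splitting according to how many of the increasing measurements lie in $B'$.

Measurements conditioned to lie in one cell are independent and uniform there. So the series of cell $k$ is $[\pi_k,\pi_{k+h+1}]$, evaluated at

$$X=\frac{\chi_{\rm low}e_{\rm low}+\chi_{\rm high}e_{\rm high}}Z,\qquad Y=\frac{\chi_{\rm mid}e_{\rm mid}}Z,$$

where $\chi_c\in\{0,1\}$ indicates whether level $c$ is present in the zone. Corresponding zones of the two instances have the same $X$ and $Y$.

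By (10) and (12), a zone among the first $h$ cells has series $P_{\xi_1}\cdots P_{\xi_L}$ in both instances. The central cell has series $[1,1]$ in both. A zone among the last $h$ cells has series $Q_{\xi_1}\cdots Q_{\xi_L}$ in the first instance and $Q_{\zeta_1}\cdots Q_{\zeta_L}$ in the second.

Write $Q_\beta=1+T_\beta$, where $T_\beta$ has no constant term. Then

$$Q_{\xi_1}\cdots Q_{\xi_L}=\sum_{\ell\ge0}\ \sum_{z\in\{0,1\}^\ell}\binom{\xi}{z}T_{z_1}\cdots T_{z_\ell},$$

where $\binom\xi z$ counts the occurrences of $z$ as a subsequence of $\xi$. Only words with $\ell\le n$ contribute to terms of degree at most $n$. For these words, $\binom\xi z=\binom\zeta z$. This proves Property 3. ∎

### 5.5 Proof of Theorem 2

Take the two instances of Lemma 4 with $n=\lceil\log_2t\rceil$. Given the actions, $\tilde u_1$ and $1-\tilde u_2$ are independent measurements of the level $u_1(s)$. We call these two sequences the *streams*. The algorithm's observations are equivalent to comparisons within each stream.

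**Claim 4. The laws of $x(t)$ in the two instances differ by at most $2/t$ in total variation.**

*Proof.* Condition on the algorithm's random seed. A *record* lists the zone numbers of all measurements in iterations $0,\dots,t-1$, together with all observed comparisons. It determines the actions, the levels measured and $x(t)$. The probability of a given record equals its probability in the nonadaptive experiment that measures the levels determined by that record.

Link two measurements if they belong to the same stream, lie in the same zone and are at most $m$ iterations apart. Call the connected components *clusters*. Comparisons between different zones are dictated by the zone numbers, and a record contradicting them has probability zero in both instances. Every other observed comparison lies within a cluster.

By independence, the probability of any remaining record is a product over its clusters. The factor for a cluster of size $\ell$ in zone $B$ is a sum of terms $p_B(c_1,\dots,c_\ell)$, one for each ordering consistent with the recorded comparisons. By Property 3, a record whose clusters all have size at most $n$ has the same probability in both instances.

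A larger cluster contains measurements at times $t_0<\dots<t_n$, all in one zone, with successive gaps at most $m$. There are at most $tm^n$ such sequences of times in each stream. By Property 2, a new measurement lies in a specified zone with conditional probability at most $1/(4m)$, whatever the past. The probability of a larger cluster is therefore at most

$$2tm^n(4m)^{-n}=2t4^{-n}\le2/t$$

in either instance. Averaging over the seed proves the claim. ∎

The value of $\Gamma_\theta$ to player 1 is $p_\theta=\theta/(1+\theta)$. Let $p$ be the probability that a profile $x$ assigns to the first action of player 2. The sum of the two regrets is at least $\max\{p,\theta(1-p)\}-p_\theta\ge\theta|p-p_\theta|$. Writing $D_\theta$ for the gap in $\Gamma_\theta$, we obtain

$$D_\theta(x)\ge\frac\theta2\,|p-p_\theta|.\tag{13}$$

For $\theta,\theta'\in[3/7,1/2]$, we have $|p_\theta-p_{\theta'}|\ge\frac49|\theta-\theta'|$. By (13) and Property 1, every $x$ satisfies

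$$\max\{D_\theta(x),D_{\theta'}(x)\}\ge\frac{\theta-\theta'}{21}\ge\frac1{2400\,mL(n)^2}.\tag{14}$$

For each instance, consider the probability that its own gap at $x(t)$ reaches the last bound in (14). By Claim 4, these two probabilities have sum at least $1-2/t$. One of them is therefore at least $\frac12-\frac1t\ge\frac13$. This proves (2). Substituting (9), and using $\ln\ln t\ge1$ to absorb constants, proves Theorem 2. ∎

### 5.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Choose $\theta>0$ and $\lambda>1$ with $\lambda(\theta+W)<1$, and put $\theta'=\lambda\theta$. In $\Gamma_\theta$, let all $w_1(t)$ and $-w_2(t)$ be independent and uniform on $[0,W]$. In $\Gamma_{\theta'}$, use the same noise values multiplied by $\lambda$.

Passing from the first instance to the second multiplies each low or middle measurement by $\lambda$ and leaves it below $1$. A high measurement $1+w$ becomes $1+\lambda w\ge1$. All comparisons are thus preserved, and $x(t)$ has the same law in both instances. Since $p_\theta\ne p_{\theta'}$, inequality (13) excludes convergence in both. The same argument applies when all noise values are zero. ∎

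*Proof of Corollary 1.* Use Lemma 4 with $n=k$ and $m=1$. In the proof of Claim 4, link two measurements when they share a stream, a zone and a batch. Every cluster now has size at most $k$. Hence $x(t)$ has the same law in both instances for every $t$, and (14) excludes convergence in both. ∎

## 6. Case study

We give an exact example in the spirit of the cyber defense scenario of Hu et al. A defender chooses one of two platforms, and an attacker chooses one of two scripts. Platform 1 blocks script 1 for a whole period, and platform 2 blocks script 2 for a fraction $\theta$ of it. Otherwise the attack succeeds immediately. With control time as utility, this is the game $\Gamma_\theta$. It has no pure equilibrium, and in its unique equilibrium each player uses its first action with probability $\theta/(1+\theta)$.

Apply the construction of Section 5.4 with $m=1$ to the $2$-equivalent words $\xi=0110$ and $\zeta=1001$. It gives

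$$h=26,\quad\theta=\frac{26}{53},\qquad h'=18,\quad\theta'=\frac{18}{37}.$$

The equilibrium probabilities are $26/79$ and $18/55$. Nevertheless, for every two action profiles, the probability that one measures better than the other is exactly the same in the two instances. No number of independent pairwise tests can distinguish them. If each period is instead compared with the preceding one, Theorem 1 shows that the CL algorithm converges to the correct equilibrium in both.

## 7. Conclusion

Comparisons of consecutive noisy utilities suffice to learn Nash equilibria in every finite game when the noise is i.i.d. and atomless and its support contains an interval longer than the utility range. The noise law need not be known. Sufficiently wide noise and overlapping comparisons are both needed in general. Even for $2\times2$ constant-sum games with noise densities bounded above and below, the best worst-case rate lies between $\exp(-O((\ln\ln t)^2))$ and $O((\ln\ln t)^2/\ln t)$. The exact rate remains open.
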